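# Linear Stochastic Approximation with Correlated Nonnegative Definite Data: An Exact Worst-Case Noise Condition and the Gain Exponent 3/5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear Robbins-Monro procedure with symmetric nonnegative definite data matrices and nonincreasing gains is considered. For gains that decrease more slowly than $1/n$, earlier sample path theorems require the matrices to average out at a rate tied to the gain. That requirement is removed here. A class of matrix sequences is introduced which contains almost every path of every stationary ergodic sequence with positive definite mean, provided that the steps eventually do not overshoot. In dimension at least two, an explicit condition on the noise is shown to be necessary and sufficient for convergence, at a prescribed slowly changing rate, for all members of the class. The condition is sufficient in every dimension.

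One consequence concerns bounded stationary ergodic matrices with positive definite mean, together with centered i.i.d. noise of finite variance, the two being allowed any mutual dependence. In dimension at least two, almost sure convergence holds for all such data if and only if the gain is $O(n^{-3/5})$. For noise whose partial sums have root mean square size $O(n^H)$, $1/2\le H<1$, the critical exponent is $(1+H)/(3-H)$.

It is also shown that, in dimension at least two, Farden's 1975 theorem is valid only for gains that are $O(1/n)$. For those gains it is a special case of the new theorem.

## I. INTRODUCTION

### A. Motivation: Adaptive Filtering with Correlated Data

Many adaptive filters update a weight vector $W_n\in R^p$ by

$$W_{n+1}=W_n+\mu_n(P_n-F_nW_n),\tag{1.1}$$

where $F_n$ is symmetric and nonnegative definite. The LMS algorithm, with $F_n=X_nX_n'$ and $P_n=s_nX_n$, is the standard example. If $w_o$ is the desired weight, then $V_n=W_n-w_o$ satisfies

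$$V_{n+1}=(I-\mu_nF_n)V_n+\mu_nC_n,\qquad C_n=P_n-F_nw_o.\tag{1.2}$$

The sequence $\{C_n\}$ will be called the noise. Gains such as $n^{-\chi}$, $\chi<1$, are attractive because they forget a poor initial weight quickly. The inputs, however, may have very long memory, and often little more than ergodicity can be assumed of them.

### B. Purpose

This paper has three aims:

1. to replace the averaging hypothesis on $\{F_n\}$ by one that ergodicity supplies for every gain;
2. to determine, for $p\ge2$, exactly which noise sequences are then always tolerated;
3. to translate the answer into sharp restrictions on the gain.

### C. Contents and Organization

Earlier results are reviewed in Section II. The main theorem is stated and proved in Section III-A and applied to stationary ergodic matrices in Section III-B. Counterexamples are constructed in Section III-C. Section IV contains a summary and open questions.

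## II. EXISTING CONVERGENCE RESULTS

### A. Farden's Theorem and Gains of Order $1/n$

Let $E\{F_n\}=R$ be positive definite and $E\{C_n\}=0$. The main theorem of Farden's report [1] asserts that $V_n\to0$ almost surely (a.s.) under five hypotheses, of which the last four are to hold a.s.:

- **A1)** $\mu_n\downarrow0$, $\sum\mu_n=\infty$, and $\mu_k/\mu_l$ is bounded when $|k-l|$ is bounded;
- **A2)** $\mu_n\|F_n\|\to0$;
- **A3)** $n^{-1}\sum_{k\le n}F_k\to R$;
- **A4)** $\sum\mu_kC_k$ converges;
- **A5)** $F_n\sum_{k\ge n}\mu_kC_k\to0$.

Ergodic samples were subsequently treated by Györfi [2]. For $\mu_n=1/n$, Walk and Zsidó [3] and Kouritzin [4] deduced convergence from the convergence of the arithmetic means of the coefficients.

### B. Slowly Decreasing Gains

The closest result is that of Kouritzin and Sadeghi [5, Theorem 1(a)]. Let $\mu_n=n^{-\chi}$ and $0\le\gamma<\chi<1$. They prove that $V_n=o(n^{-\gamma})$ if, for a positive definite $R$,

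$$\sum_{k\le n}(F_k-R)=o(n^\chi),\qquad \sum_{k\le n}C_k=o(n^{\chi-\gamma}).\tag{2.1}$$

Tadić [6] transfers rates from the coefficients to the iterates for nonsymmetric matrices and general gains. Liu, Chen and Zhang [7] treat nonlinear recursions driven by a Markov chain, assuming either a geometric drift condition or an analogue of (2.1) with $\gamma=0$. Chandak et al. [8] bound moments of the error for a fixed strongly monotone operator with long-memory noise and gains of order $1/n$.

When the regression function is fixed, the condition of Kushner and Clark [9] (B4 below, with $r_n\equiv1$) is known to be necessary as well as sufficient under standard stability assumptions [10].

### C. Critique

The first condition in (2.1) is a rate in the ergodic theorem, and ergodicity supplies no such rate [11]. The theorem of [1] appears to avoid this difficulty. However, its Lemma 1 infers from A3 that the excitation occurs in blocks of uniformly bounded length, and this does not follow. Section III-C shows that the theorem itself fails for slowly decreasing gains. (These remarks concern the 1975 report only.)

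What has been missing is a description of the noise that can be tolerated when $\{F_n\}$ has rare but long stretches of atypical behavior.

## III. NEW CONVERGENCE RESULTS

### A. Sample Path Convergence Results

All sequences in this section are deterministic; random data are handled path by path. Write $\Delta u_k=u_k-u_{k-1}$. The following is assumed throughout the paper.

**B1)** The gains are deterministic, positive and nonincreasing, $\mu_n\to0$, and $\sum\mu_n=\infty$.

Let $m(n)$ be the least $m>n$ with $\sum_{k=n}^{m-1}\mu_k\ge1$, and put

$$J_n=\{n,\dots,m(n)-1\},\qquad D_n=\max_{b\in J_n}\Big|\sum_{k=n}^b\mu_kC_k\Big|.$$

Real numbers $u_n,\dots,u_b$, where $n\le b<n+L$, form an *$(n,L)$-test sequence* if

$$|u_k|\le1,\qquad \sum_{k=n+1}^b(\Delta u_k)^2\le1,\qquad \sum_{k=n+1}^b\frac{|\Delta u_k|}{\sqrt{\mu_k}}\le\sqrt L.\tag{3.1}$$

In particular, the total variation of $u$ is at most $\sqrt{L\mu_n}$. Define

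$$\Phi_n(L)=\sup\Big|\sum_{k=n}^bu_k\mu_kC_k\Big|,\tag{3.2}$$

where the supremum is over all $(n,L)$-test sequences, and let $\Phi_n(0)=0$. This quantity is nondecreasing in $L$ and does not involve the matrices.

A *scale* is a positive nondecreasing sequence $\ell_n$ with $\ell_n/n$ nonincreasing. A *rate* is a positive nonincreasing sequence $r_n$ such that $r_{m(n)}/r_n\to1$, and such that $r_{n'}/r_n\to1$ whenever $n'/n\to1$. The principal case is $\ell_n=n$, $r_n\equiv1$.

The assumptions on the matrices are as follows.

**B2)** $\limsup\mu_n\|F_n\|<2$.

**B3)** For some $0<\lambda\le\Lambda<\infty$, the set

$$G=\Big\{n:\ \lambda I\le\sum_{k\in J_n}\mu_kF_k\le\Lambda I\Big\}$$

is infinite and, with $n^+=\min\{k\in G:k\ge n\}$,

$$g_n:=\sum_{k=n}^{n^+-1}(1+\|F_k\|)=o(\ell_n).$$

The assumptions on the noise are as follows.

**B4)** $D_n=o(r_n)$.

**B5)** $\displaystyle\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \Phi_n(\epsilon\ell_n)/r_n=0$.

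**THEOREM 1.** *Assume B1, and fix a scale and a rate.*

*(a) If the symmetric nonnegative definite matrices $F_n$ satisfy B2 and B3, and the noise satisfies B4 and B5, then $V_n=o(r_n)$ for every $V_1$.*

*(b) Let $p\ge2$. If the noise violates B4 or B5, then there are symmetric nonnegative definite matrices satisfying B2 and B3 for which $V_n=o(r_n)$ fails for every $V_1$.*

Assumption B3 asks only that well-excited blocks recur with gaps $o(\ell_n)$; no limit matrix is needed. For $\ell_n\equiv1$ there are eventually no gaps, and B5 follows from B4. This is the classical situation. For $\ell_n=n$, ergodicity implies B3 (Lemma 4), and B5 is the exact price of this generality.

The energy estimate in Lemma 1 and the contraction argument in Lemma 2 are standard in the study of persistent excitation. The use of slowly rotating rank-one matrices as a worst case also comes from that literature; see [12], [13]. The new steps are the identification of (3.1) as the constraint on the adjoint trajectories, and the converse construction in Lemma 3.

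Two consequences of summation by parts will be used repeatedly. The first, valid also for inner products, is

$$\Big|\sum_{k=n}^bu_kx_k\Big|\le\Big(|u_b|+\sum_{k=n+1}^b|\Delta u_k|\Big)\max_{n\le j\le b}\Big|\sum_{k=n}^jx_k\Big|.\tag{3.3}$$

The second uses the monotonicity of the gain. If $\|x_n+\dots+x_{n+h-1}\|\le A+Bh$ for $1\le h\le|J_n|$, where $A,B\ge0$, then

$$\Big\|\sum_{k=n}^b\mu_kx_k\Big\|\le A\mu_n+B(1+\mu_n),\qquad b\in J_n.\tag{3.4}$$

Given $y_b$, the *adjoint trajectory* is defined backward by $y_{k-1}=(I-\mu_kF_k)y_k$. By (1.2), $y_k'V_{k+1}=y_{k-1}'V_k+\mu_ky_k'C_k$. Therefore

$$y_b'V_{b+1}=y_{n-1}'V_n+\sum_{k=n}^b\mu_ky_k'C_k.\tag{3.5}$$

**LEMMA 1.** *Suppose that $\mu_k\|F_k\|\le2-\kappa$ for all $k\ge n$, where $0<\kappa\le1$. If $n\le b<n^+$, then*

$$|V_{b+1}|\le|V_n|+p\sqrt{2/\kappa}\;\Phi_n(g_n).$$

PROOF. Let $|y_b|=1$ and put $\eta_k=\mu_ky_k'F_ky_k$. Since $F_k$ is nonnegative definite,

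$$|\Delta y_k|^2\le\mu_k\|F_k\|\eta_k,\qquad |y_k|^2-|y_{k-1}|^2=2\eta_k-|\Delta y_k|^2\ge\kappa\eta_k.\tag{3.6}$$

Hence $|y_k|\le1$ and $\sum_{k=n}^b\eta_k\le1/\kappa$. It follows that $\sum|\Delta y_k|^2\le2/\kappa$. By the Schwarz inequality,

$$\sum\mu_k^{-1/2}|\Delta y_k|\le\sum(\|F_k\|\eta_k)^{1/2}\le(g_n/\kappa)^{1/2}.$$

Also $b<n+g_n$. Each coordinate of $\sqrt{\kappa/2}\,y_k$ is therefore an $(n,g_n)$-test sequence. Apply (3.5) and maximize over $y_b$. Q.E.D.

**LEMMA 2.** *Let $n\in G$, and suppose that $\mu_k\|F_k\|\le2-\kappa$ for $k\ge n$. Put $K=p\Lambda$. There is a $\theta<1$, depending only on $\kappa,\lambda,K$, such that*

$$|V_{b+1}|\le|V_n|+(1+K)D_n\quad(b\in J_n),\qquad |V_{m(n)}|\le\theta|V_n|+(1+K)D_n.$$

PROOF. Taking traces gives $\sum_{J_n}\mu_k\|F_k\|\le K$. An adjoint trajectory with $|y_b|=1$ thus has total variation at most $K$ on $J_n$. By (3.3), the sum in (3.5) is at most $(1+K)D_n$ in absolute value. This proves the first bound.

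Now let $b=m(n)-1$ and $\eta=\sum_{J_n}\eta_k$. By (3.6) and the Schwarz inequality, $|y_k-y_b|^2\le K\eta$. Consequently,

$$\lambda\le\sum_{J_n}\mu_k|F_k^{1/2}y_b|^2\le2\eta+2K^2\eta.$$

Another application of (3.6) gives $|y_{n-1}|^2\le1-\kappa\lambda/(2+2K^2)$, and the second bound follows from (3.5). Q.E.D.

**LEMMA 3.** *Let $p\ge2$. Suppose that $|u_k|\le1$ for $n\le k\le b$, and that numbers $a_k$, $n<k\le b$, satisfy*

$$|\Delta u_k|\le a_k\le1,\qquad\sum(\Delta u_k)^2/a_k\le2\qquad(0/0=0).$$

*Then there are symmetric nonnegative definite $F_n,\dots,F_b$, with $F_n=0$ and $\mu_k\|F_k\|\le a_k$, such that for every $V_n$*

$$|V_n|+|V_{b+1}|\ge\frac18\Big|\sum_{k=n}^bu_k\mu_kC_k\Big|.$$

PROOF. Choose orthonormal vectors $e_1,e_2$ such that $\sum u_k\mu_kC_k$ is a nonnegative multiple of $e_1$. Put $h_k=(\Delta u_k)^2/a_k$, so that $h_k\le|\Delta u_k|$, and define

$$s_k=\frac12+\frac14\sum_{i=n+1}^kh_i,\qquad z_k=\Big(s_k-\frac{u_k^2}{64}\Big)^{1/2},\qquad y_k=\frac{u_k}{8}e_1\pm z_ke_2.$$

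A single sign is used for all $k$. It is chosen so that $\pm\sum z_k\mu_ke_2'C_k\ge0$.

Here $|y_k|^2=s_k\le1$ and $z_k\ge1/2$. Hence

$$|\Delta z_k|\le|\Delta(z_k^2)|\le\frac{h_k}{4}+\frac{|\Delta u_k|}{32}\le\frac9{32}|\Delta u_k|.$$

The vector $f_k=\Delta y_k$ therefore satisfies

$$|f_k|^2\le\frac{(\Delta u_k)^2}{8},\qquad f_k'y_k=\frac12\big(\Delta s_k+|f_k|^2\big)\ge\frac{h_k}{8}.$$

If $\Delta u_k\ne0$, define $\mu_kF_k=f_kf_k'/(f_k'y_k)$. Otherwise $f_k=0$, and $F_k=0$ is taken. In both cases $\mu_k\|F_k\|\le a_k$ and $\mu_kF_ky_k=\Delta y_k$.

Thus $\{y_k\}$, extended by $y_{n-1}=y_n$, is an adjoint trajectory. The assertion follows from (3.5) and the choice of sign. Q.E.D.

PROOF of THEOREM 1(a). Choose $\kappa\in(0,1]$ and $n_1$ so that $\mu_k\|F_k\|\le2-\kappa$ for $k\ge n_1$. Define $n_{j+1}=m(n_j^+)$.

Since $n^+-n\le g_n=o(\ell_n)$ and $\ell_n=O(n)$, it follows that $n^+/n\to1$. Hence $r_{n_{j+1}}/r_{n_j}\to1$. Assumptions B3 and B5 give $\Phi_n(g_n)=o(r_n)$.

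Apply Lemma 1 from $n_j$ to $n_j^+$, and then Lemma 2 from $n_j^+$ to $n_{j+1}$. With B4, this yields

$$|V_{n_{j+1}}|\le\theta|V_{n_j}|+o(r_{n_j}),\qquad\max_{n_j\le k\le n_{j+1}}|V_k|\le|V_{n_j}|+o(r_{n_j}).$$

The first inequality implies $V_{n_j}=o(r_{n_j})$. The second extends this to all indices. Q.E.D.

PROOF of THEOREM 1(b). The sequence $F_n\equiv I$ satisfies B2 and B3. For this sequence,

$$\sum_{k=n}^b\mu_kC_k=V_{b+1}-V_n+\sum_{k=n}^b\mu_kV_k,$$

so $V_n=o(r_n)$ implies B4. It remains to treat the case in which B4 holds and B5 fails.

In that case there are $\delta>0$, $n_j\to\infty$, $L_j=o(\ell_{n_j})$, and $(n_j,L_j)$-test sequences on intervals $[n_j,b_j]$ for which

$$\Big|\sum u_k\mu_kC_k\Big|>2\delta r_{n_j}.$$

The indices with $\mu_kL_j<1$ form a final segment $[k_0,b_j]$, possibly empty. This segment lies in $J_{k_0}$, and the total variation of $u$ on it is less than 1. By (3.3), it contributes at most $2D_{k_0}=o(r_{n_j})$. After deleting it, one may assume for large $j$ that

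$$\mu_kL_j\ge1\quad(n_j\le k\le b_j),\qquad\Big|\sum_{k=n_j}^{b_j}u_k\mu_kC_k\Big|>\delta r_{n_j}.\tag{3.7}$$

Put $a_k=\min\{1,|\Delta u_k|\sqrt{\mu_kL_j}\}$. By (3.1) and (3.7), $|\Delta u_k|\le a_k$, and

$$\sum\frac{(\Delta u_k)^2}{a_k}\le\sum(\Delta u_k)^2+\sum\frac{|\Delta u_k|}{\sqrt{\mu_kL_j}}\le2,\qquad\sum\frac{a_k}{\mu_k}\le L_j.$$

Pass to a subsequence with $b_{j-1}+1\le n_j-L_j$. Define $F_k$ on each $[n_j,b_j]$ by Lemma 3, and let $F_k=I$ elsewhere. Then B2 holds, and

$$|V_{n_j}|+|V_{b_j+1}|>\delta r_{n_j}/8.$$

This excludes $V_n=o(r_n)$.

To verify B3, take $\lambda=1$ and $\Lambda=1+\mu_1$. If $b_{j-1}<n\le n_j-L_j$, then $\sum_{k=n}^{n_j-1}\mu_k\ge L_j\mu_{n_j}\ge1$. Hence $F_k=I$ throughout $J_n$, and $n\in G$.

Every large $n\notin G$ therefore satisfies $n_j-L_j<n\le b_j$ for some $j$, and $n^+\le b_j+1$. Since $\sum_{k=n_j}^{b_j}\|F_k\|\le L_j$, one obtains $g_n=O(L_j)$. Finally, $n\ge n_j/2$ implies $\ell_n\ge\ell_{n_j}/2$, so $g_n=o(\ell_n)$. Q.E.D.

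The earlier sample path results correspond to the scale $\ell_n\equiv1$.

**COROLLARY 1.** *(a) If $\mu_n=O(1/n)$, then A3, B2 and $D_n\to0$ imply $V_n\to0$. In particular, A1–A4 suffice for such gains.*

*(b) If $\mu_n=n^{-\chi}$ and $0\le\gamma<\chi<1$, then (2.1) implies $V_n=o(n^{-\gamma})$.*

PROOF. In case (a), for each $\epsilon>0$ and all large $n$, (3.4) applies to $F_k-R$ with $A=2\epsilon n$ and $B=\epsilon$. In case (b), $|J_n|\sim n^\chi$, and (3.4) applies with $A=o(n^\chi)$ and $B=0$. In either case $\sum_{J_n}\mu_kF_k\to R$, so $g_n=0$ for large $n$ when $\lambda,\Lambda$ are suitably chosen.

In case (b), (2.1) also gives B2 and, through (3.4), B4 with $r_n=n^{-\gamma}$. Since $\Phi_n(\epsilon)=\mu_n|C_n|\le D_n$ for $0<\epsilon\le1$, Theorem 1(a) applies with $\ell_n\equiv1$. Q.E.D.

### B. Application to Ergodic Data

From now on $\ell_n=n$.

**LEMMA 4.** *If $\{F_n\}$ is stationary and ergodic, $E\|F_1\|<\infty$, and $R=E\{F_1\}$ is positive definite, then B3 holds a.s. for any gain satisfying B1.*

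PROOF. Put $\epsilon=\lambda_{\min}(R)/4$ and

$$A_n=\sup_{h\ge0}\Big(\Big\|\sum_{k=n}^{n+h-1}(F_k-R)\Big\|-\epsilon h\Big).$$

By the ergodic theorem, $A_n$ is a.s. finite. The sequence $\{A_n\}$ is stationary and ergodic, so for a suitable constant $A$ the set $\{n:A_n\le A\}$ a.s. has positive density.

For large $n$ in this set, (3.4) gives $\|\sum_{J_n}\mu_k(F_k-R)\|\le3\epsilon$. Such $n$ belong to $G$ with $\lambda=\epsilon$ and $\Lambda=2\|R\|+3\epsilon$. Consecutive elements of a set with positive density have ratio tending to 1, so $n^+/n\to1$. The convergence of $n^{-1}\sum_{k\le n}(1+\|F_k\|)$ now gives $g_n=o(n)$. Q.E.D.

**COROLLARY 2.** *Let $\{F_n\}$ be stationary and ergodic with positive definite mean. Suppose that $\mu_n=O(n^{-\chi})$, where $0<\chi\le1$, and that $E\|F_1\|^{1/\chi}<\infty$. The dependence between the matrices and the noise is arbitrary.*

*(a) Suppose that, for some $K<\infty$ and $1/2\le H<1$,*

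$$E\Big|\sum_{k=n+1}^{n+h}C_k\Big|^2\le Kh^{2H}\qquad\text{for all }n,h,\tag{3.8}$$

*and that*

$$\gamma^*:=\frac{(3-H)\chi-(1+H)}2>0.$$

*Then $V_n\to0$ a.s. If moreover $\mu_n=cn^{-\chi}$ with $\chi<1$, then $V_n=o(n^{-\gamma})$ a.s. for every $0\le\gamma<\gamma^*$.*

*(b) Suppose that $\chi=3/5$ and $C_k=d_k+\xi_k-\xi_{k+1}$. Here $\{d_k\}$ and $\{\xi_k\}$ are stationary and square integrable, and $\{d_k\}$ is a martingale difference sequence with respect to its own past. Then $V_n\to0$ a.s.*

The proof of (a) uses dyadic chaining of the Rademacher-Menshov type, which enters [1] through Serfling [14]. The proof of (b) uses the stopping construction familiar from variation inequalities for martingales [15].

PROOF. The moment condition and the Borel-Cantelli lemma give $\mu_n\|F_n\|\to0$ a.s. Lemma 4 gives B3. Only B4 and B5 remain. Since constants of modulus one are test sequences,

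$$D_n\le\sum_{i\ge0}\Phi_{2^in}(2^in).\tag{3.9}$$

Below, $N$ runs through the powers of two, and $N\le n<2N$.

(a) Given an $(n,n)$-test sequence, put $v_k=u_k\mu_k/\mu_N$ on $[n,b]$ and $v_k=0$ on the rest of $[N,5N)$. Then $|v_k|\le1$, and the total variation of $v$ is at most $3+\sqrt{2N\mu_N}$. Let $M$ be the least power of two not smaller than this bound. Thus $M=O(N^{(1-\chi)/2})$. Put $h_0=4N/M$, which is at least 1 for large $N$.

For $h=1,2,4,\dots,h_0$, divide $[N,5N)$ into cells of length $h$, and define

$$Y_h^2=\sum_{\text{cells}}\Big|\sum_{k\in\text{cell}}C_k\Big|^2.$$

By (3.8), $EY_h^2\le4KNh_0^{2H-1}$.

Let $v^{(h)}$ be constant on each cell of length $h$ and equal there to the first value of $v$ in the cell. The cell values of $v^{(h)}-v^{(2h)}$ are bounded by 2 and have absolute sum at most $M$. Their squares therefore sum to at most $2M$. The sequence $v^{(h_0)}$ has $M$ cell values, each bounded by 1. Telescoping from $v=v^{(1)}$ and using the Schwarz inequality gives

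$$\max_{N\le n<2N}\Phi_n(n)\le\mu_N\sqrt{2M}\sum_hY_h.$$

The $L^2$ norm of the right side is

$$O(\mu_NN^HM^{1-H}\log N)=O(N^{-\gamma^*}\log N).$$

By the Borel-Cantelli lemma, $\Phi_n(n)=O(n^{-\gamma'})$ a.s. for each $0<\gamma'<\gamma^*$. By (3.9), the same bound holds for $D_n$.

Theorem 1(a) now applies with $r_n\equiv1$. If $\mu_n=cn^{-\chi}$ with $\chi<1$, then $m(n)/n\to1$, so it also applies with $r_n=n^{-\gamma}$.

(b) Both $D_n$ and $\Phi_n$ are subadditive in the noise, so the two parts can be treated separately.

Consider first $\xi_k-\xi_{k+1}$. For an $(n,n)$-test sequence, extend $u_k\mu_k$ by zero. By the second condition in (3.1), its sequence of increments has Euclidean norm at most $4\mu_n$. Summation by parts and the ergodic theorem give

$$\Phi_n(n)\le4\mu_n\Big(\sum_{k\le2n}|\xi_k|^2\Big)^{1/2}=O(n^{-1/10})\quad\text{a.s.}$$

Together with (3.9), this proves B4 and B5 for that part.

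Consider next $d_k$. The series $\sum\mu_kd_k$ converges a.s., which proves B4. Fix a positive integer $t$, and put $\delta=tN^{-1/5}$ and $Z_{N-1}=0$. For $N\le k<4N$, let $x_k=Z_{k-1}+\mu_kd_k$ and define

$$(Z_k,\Gamma_k)=\begin{cases}(x_k,0),&|x_k|\le\delta,\\(0,x_k),&|x_k|>\delta.\end{cases}$$

Then $\mu_kd_k=\Delta Z_k+\Gamma_k$, $|Z_k|\le\delta$, and $|Z_k|^2+|\Gamma_k|^2=|x_k|^2$. Summing the last identity over $N\le k<4N$ gives

$$\sum|\Gamma_k|\le\delta^{-1}\sum|\Gamma_k|^2\le\delta^{-1}\sum\mu_k^2|d_k|^2+2\sum\mu_k(Z_{k-1}/\delta)'d_k.$$

By the ergodic theorem, the first term on the right is at most $K_*/t$, where $K_*$ is a.s. finite and does not depend on $N$ or $t$. The second term is a sum of martingale differences with second moment $O(N^{-1/5})$. It therefore tends to zero a.s. along the powers of two.

For $\epsilon\le1$, summation by parts gives

$$\Phi_n(\epsilon n)\le\sum|\Gamma_k|+\delta\big(2+\sqrt{\epsilon n\mu_n}\big).$$

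Hence $\limsup_n\Phi_n(\epsilon n)\le K_*/t+c_*t\sqrt\epsilon$, where $c_*$ depends only on the gain. Let $\epsilon\to0$ and then $t\to\infty$. Q.E.D.

**EXAMPLE.** Let $\{X_n\}$ be a zero-mean stationary ergodic Gaussian sequence with nonsingular covariance. Let $s_n=w_o'X_n+\varepsilon_n$, where $\{\varepsilon_n\}$ is stationary, centered, independent of $\{X_n\}$, and has absolutely summable autocovariances.

For the LMS algorithm, $C_n=X_n\varepsilon_n$ satisfies (3.8) with $H=1/2$. The algorithm therefore converges a.s. for $\mu_n=n^{-\chi}$, $3/5<\chi\le1$, however long the memory of the input.

If some component of $X_n$ has autocovariance asymptotic to $u^{-\nu}$ at lag $u$, with $0<\nu<1/2$, then $\sum_{k\le n}(F_k-R)$ has fluctuations of order at least $n^{1-\nu}$ [16]. Thus (2.1) fails for $\chi\le1-\nu$. For $\nu=0.1$, the whole range $0.6<\chi\le0.9$ is covered by Corollary 2 but not by [5].

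### C. Sharpness of the Restrictions on the Gain

The matrices in Theorem 1(b) are not stationary. The next result shows that stationarity does not improve the exponents of Corollary 2.

**THEOREM 2.** *Let $p\ge2$ and assume B1. Let $\{c_k\}$ be either*

- *i.i.d. with mean zero and finite positive variance, in which case put $H=1/2$; or*
- *fractional Gaussian noise with index $1/2<H<1$.*

*Let $C_k=c_ke_1$ for a unit vector $e_1$. Suppose that $0\le\gamma<1-H$ and*

$$\limsup_{n\to\infty}n^{\chi_0}\mu_n=\infty,\qquad\chi_0=\frac{1+H+2\gamma}{3-H}.$$

*Then, on an enlarged probability space, there are orthogonal projections $F_k$ such that $\{(F_k,C_k)\}$ is stationary and ergodic, $E\{F_k\}\ge I/2$, and for every $V_1$*

$$\limsup_{n\to\infty}n^\gamma|V_n|=\infty$$

*with positive probability. In the i.i.d. case the probability is one.*

PROOF. Take the noise to be two-sided. There are constants $K_0,K_1>0$ such that, for every $h$,

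$$E|c_1+\dots+c_h|\ge K_0h^H,\qquad\Big\|\max_{j\le h}|c_1+\dots+c_j|\Big\|_2\le K_1h^H.\tag{3.10}$$

In the i.i.d. case this follows from the central limit theorem and Doob's inequality. In the Gaussian case it follows from the self-similarity of fractional Brownian motion and the square integrability of its maximum on $[0,1]$. Fix an integer $q$ with $K_0q^H/4\ge16K_1+1$.

*Step 1: a pattern that amplifies the noise.* Let $0<\mu\le1/2$, let $M\ge4K_1/K_0$ be an integer, and put $s=\lceil80M/\mu\rceil$. Consider an interval $[n,b]$ made up of $M$ cells. Each cell consists of a *hold* of $qs$ indices followed by a *turn* of $s$ indices.

Let $S_i$ be the sum of the $c_k$ over the $i$th hold. Let $\sigma_i$ be its sign, with $\sigma_i=1$ if $S_i=0$, and put $\sigma_{M+1}=\sigma_M$.

In a fixed plane containing $e_1$, define unit vectors $v_k$ as follows. On the $i$th hold, $v_k=\sigma_ie_1$. On the $i$th turn, $v_k$ rotates to $\sigma_{i+1}e_1$ in $s$ equal steps, and it stays fixed if the two signs agree. Let $x_k$ be $v_k$ rotated through a right angle. Set $F_k=0$ on holds and $F_k=x_kx_k'$ on turns. This pattern depends on the noise and on $M,s,q$, but not on the actual gains.

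Suppose that $\mu\le\mu_k\le2\mu$ on $[n,b]$. Start the adjoint trajectory at $y_b=v_b$, and write $y_k=\alpha_kv_k+\beta_kx_k$. Put $\omega=\pi/(s\mu)$. The coordinates do not change on holds. On turns,

$$|\beta_{k-1}|\le(1-\mu)|\beta_k|+\omega\mu.$$

Hence $|\beta_k|\le\omega\le\pi/80$ throughout. The total decrease of $|y_k|^2$ is at most

$$4\mu\omega^2Ms=\frac{4\pi^2M}{s\mu}<\frac12.$$

It follows that $\alpha_k^2\ge1/4$. Since $\alpha_b=1$ and $|\Delta\alpha_k|\le\pi/s<1$, one has $1/2\le\alpha_k\le1$ throughout. The total variation of $y_k$ on a turn is at most $2\mu\omega s=2\pi$.

Let $S_i^*$ and $U_i^*$ be the largest absolute initial partial sums of the $c_k$ on the $i$th hold and on the $i$th turn. Let $\mu\rho_i$ be the decrease of the gain over the $i$th hold, so that $\sum\rho_i\le1$.

The $i$th hold contributes at least $\mu(|S_i|/2-\rho_iS_i^*)$ to the sum in (3.5). By (3.3), the $i$th turn contributes at least $-(3+4\pi)\mu U_i^*$. Consequently,

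$$|V_n|+|V_{b+1}|\ge\mu T,\qquad T=\sum_{i=1}^M\Big(\frac12|S_i|-\rho_iS_i^*-16U_i^*\Big).$$

By (3.10) and the choices of $q$ and $M$, one has $ET\ge Ms^H$ and $\|T\|_2\le K_2Ms^H$, where $K_2$ depends only on $K_1$, $q$ and $H$. The Schwarz inequality then gives

$$\Pr\{T\ge Ms^H/2\}\ge\frac1{4K_2^2}.\tag{3.11}$$

*Step 2: choice of levels.* There are arbitrarily large $N$ at which $N^{\chi_0}\mu_N$ exceeds all its earlier values, and it tends to infinity along these $N$. Put $\mu=\mu_N$. Since $\chi_0<1$, one has $\mu\le\mu_k\le2\mu$ on $[N/2,N]$, and $N\mu\to\infty$.

For fixed $\epsilon>0$ and large such $N$, take $M=\lfloor\epsilon\sqrt{N\mu}\rfloor$. The length $L=M(q+1)s$ of the pattern is at most $81(q+1)\epsilon^2N$, whereas

$$N^\gamma\mu Ms^H\ge N^\gamma\mu^{1-H}M^{1+H}\ge(\epsilon/2)^{1+H}\big(N^{\chi_0}\mu\big)^{(3-H)/2}\to\infty.$$

One can therefore select patterns of levels $j=1,2,\dots$ such that

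$$N_{j+1}\ge2^jN_j,\qquad L_j\le2^{-j-1}N_j,\qquad N_j^\gamma\mu_{N_j}M_js_j^H\ge j.\tag{3.12}$$

*Step 3: stationary placement.* Let $\{\zeta_k\}_{k\in\mathbb Z}$ be i.i.d. and independent of the noise, with $\Pr\{\zeta_k=j\}=1/N_j$ for $j\ge1$ and the remaining mass at 0. A mark $\zeta_n=j$ claims the interval $[n,n+L_j)$ for the pattern of level $j$.

The expected number of claims on a given index is $\sum L_j/N_j\le1/2$. At an unclaimed index put $F_k=I$. At a claimed index use the claim of highest level, and among those the earliest.

Then $E\{F_k\}\ge I/2$. The sequence $\{(F_k,C_k)\}$ is a shift-equivariant function of the product of an i.i.d. sequence and an independent ergodic sequence. It is therefore stationary and ergodic.

Let $\mathcal E_j$ be the event that

- $[1,N_j]$ contains exactly one mark of level $j$;
- this mark lies in $[N_j/2,3N_j/4]$; and
- no claim of higher level meets $[1,N_j]$.

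The last requirement fails with probability at most $\sum_{i>j}(N_j+L_i)/N_i$, which tends to zero. Hence $\liminf\Pr\{\mathcal E_j\}\ge1/(4e)$.

On $\mathcal E_j$, a complete pattern of level $j$ occupies an interval $[n,b]\subset[N_j/2,N_j)$. Let $\mathcal A_j$ be the part of $\mathcal E_j$ on which this pattern has $T\ge M_js_j^H/2$. Conditioning on the marks and using (3.11) gives $\liminf\Pr\{\mathcal A_j\}>0$. Thus infinitely many $\mathcal A_j$ occur with positive probability. On $\mathcal A_j$, (3.12) gives

$$|V_n|+|V_{b+1}|\ge jN_j^{-\gamma}/2,$$

which proves the asserted divergence.

Finally, changing finitely many of the pairs $(\zeta_k,c_k)$ affects only finitely many $\mathcal A_j$. In the i.i.d. case, Kolmogorov's zero-one law raises the probability to one. Q.E.D.

Corollary 2(b) and Theorem 2, with $H=1/2$ and $\gamma=0$, combine to give an exact criterion.

**COROLLARY 3.** *Let $p\ge2$ and assume B1. The following are equivalent:*

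*(i) $V_n\to0$ a.s. for every stationary ergodic $\{(F_n,C_n)\}$ in which the $F_n$ are bounded, symmetric and nonnegative definite with positive definite mean, and the $C_n$ are i.i.d., centered and square integrable;*

*(ii) $\mu_n=O(n^{-3/5})$.*

Theorem 2 also shows that neither the threshold $(1+H)/(3-H)$ nor the rate exponent $\gamma^*$ in Corollary 2(a) can be improved.

For $\mu_n=n^{-\chi}$ with $1/2<\chi<3/5$, and independent fair signs $c_k$, the data in Theorem 2 satisfy A1–A5. Nevertheless the iterates are a.s. unbounded. If stationarity is not required, the failure of the theorem of [1] extends to all gains not covered by Corollary 1(a).

**PROPOSITION.** *Let $p\ge2$. If the gain satisfies A1 and $\limsup n\mu_n=\infty$, then there are data with $E\{F_n\}=I$ and $E\{C_n\}=0$ which satisfy A2–A5, but for which $V_n$ is unbounded with positive probability.*

PROOF. Choose disjoint intervals $[n_j,b_j]$ whose union has density zero, on which $\mu_k\le1$, and for which

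$$\tau_j:=\sum_{k=n_j+1}^{b_j}\mu_k\ge16^j.$$

This is possible because an interval of length $\epsilon b$ ending at $b$ carries total gain at least $\epsilon b\mu_b$.

On the $j$th interval put

$$u_k=\sin\Big(\tau_j^{-1/2}\sum_{i=n_j+1}^k\mu_i\Big),\qquad C_k=\tau_j^{-3/4}u_ke_1.$$

Lemma 3 applies with $a_k=\mu_k$ and gives matrices with $\|F_k\|\le1$. Elsewhere put $F_k=I$ and $C_k=0$.

Comparison with integrals shows that the partial sums of $\mu_kC_k$ on the $j$th interval have norm at most $3\tau_j^{-1/4}$, and that

$$\Big|\sum u_k\mu_kC_k\Big|\sim\frac12\tau_j^{1/4}.$$

Thus A2–A5 hold with $R=I$, while $V_n$ is unbounded by Lemma 3. To obtain the stated means, use $\{(F_k,C_k)\}$ with probability $1/2$ and $\{(2I-F_k,-C_k)\}$ otherwise. Q.E.D.

### D. Discussion

The exponent $3/5$ has a simple origin. During an atypical stretch of length $L$ with gain near $\mu$, the adjoint trajectory can reverse its direction about $M=\sqrt{L\mu}$ times without losing most of its length. White noise then contributes about $\mu\sqrt{ML}=\mu^{5/4}L^{3/4}$. Ergodicity guarantees only $L=o(n)$, so $\mu_n^{5/4}n^{3/4}$ must remain bounded.

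The necessity statements concern a whole class of matrices. A particular sequence, such as $F_n\equiv I$, may tolerate more noise. In Theorem 2 the matrices carry information about the future noise, which is exactly what the usual conditional expectation hypothesis forbids. No sharpness is claimed for independent matrices and noise, or under the additional LMS relation $C_n=X_n\varepsilon_n$.

## IV. CONCLUSION

### A. Summary of New Results

For $p\ge2$, conditions B4 and B5 characterize the noise for which (1.2) converges at a given rate for all symmetric nonnegative definite matrices satisfying B2 and B3. The sufficient half holds for every $p$. It contains the theorem of [1] for gains that are $O(1/n)$, as well as the convergence and rate theorem (2.1) of [5].

The theorem also applies to stationary ergodic matrices for which no rate of averaging is available. For such matrices, under the moment condition of Corollary 2 and with unrestricted dependence on the noise, the critical gain exponent for $p\ge2$ is $(1+H)/(3-H)$ under (3.8). For centered i.i.d. noise of finite variance it is $3/5$, and the critical gain itself is admissible.

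### B. Suggestions for Future Work

Three questions are left open. The first is the behavior at the critical exponent under (3.8) alone. The second is whether the LMS relation between $F_n$ and $C_n$ lowers the exponent. The third is the form of the noise condition for nonsymmetric matrices, for which the energy estimate (3.6) is not generally available.

## REFERENCES

1. Farden, D.C., "Stochastic Approximation with Correlated Data," ONR Technical Report No. 11, Colorado State University, 1975.
2. Györfi, L., "Stochastic Approximation from Ergodic Sample for Linear Regression," *Z. Wahrsch. Verw. Gebiete, 54*, 1980, pp. 47–55.
3. Walk, H., and L. Zsidó, "Convergence of the Robbins-Monro Method for Linear Problems in a Banach Space," *J. Math. Anal. Appl., 139*, 1989, pp. 152–177.
4. Kouritzin, M.A., "On the Convergence of Linear Stochastic Approximation Procedures," *IEEE Trans. Inform. Theory, 42*, 1996, pp. 1305–1309.
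5. Kouritzin, M.A., and S. Sadeghi, "Convergence Rates and Decoupling in Linear Stochastic Approximation Algorithms," *SIAM J. Control Optim., 53*, 2015; arXiv:1501.02414.
6. Tadić, V.B., "On the Almost Sure Rate of Convergence of Linear Stochastic Approximation Algorithms," *IEEE Trans. Inform. Theory, 50*, 2004, pp. 401–409.
7. Liu, S.D., S. Chen, and S. Zhang, "The ODE Method for Stochastic Approximation and Reinforcement Learning with Markovian Noise," *J. Mach. Learn. Res., 26*, 2025; arXiv:2401.07844.
8. Chandak, S., A.K. Yadav, A. Özgür, and N. Bambos, "Heavy-Tailed and Long-Range Dependent Noise in Stochastic Approximation: A Finite-Time Analysis," arXiv:2603.19648, 2026.
9. Kushner, H.J., and D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.
10. Wang, I.-J., E.K.P. Chong, and S.R. Kulkarni, "Equivalent Necessary and Sufficient Conditions on Noise Sequences for Stochastic Approximation Algorithms," *Adv. Appl. Probab., 28*, 1996, pp. 784–801.
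11. Krengel, U., "On the Speed of Convergence in the Ergodic Theorem," *Monatsh. Math., 86*, 1978, pp. 3–6.
12. Sondhi, M.M., and D. Mitra, "New Results on the Performance of a Well-Known Class of Adaptive Filters," *Proc. IEEE, 64*, 1976, pp. 1583–1597.
13. Chitour, Y., P. Mason, and D. Prandi, "Worst Exponential Decay Rate for Degenerate Gradient Flows Subject to Persistent Excitation," arXiv:2006.02935, 2020.
14. Serfling, R.J., "Moment Inequalities for the Maximum Cumulative Sum," *Ann. Math. Statist., 41*, 1970, pp. 1227–1234.
15. Lépingle, D., "La variation d'ordre p des semi-martingales," *Z. Wahrsch. Verw. Gebiete, 36*, 1976, pp. 295–316.
16. Taqqu, M.S., "Weak Convergence to Fractional Brownian Motion and to the Rosenblatt Process," *Z. Wahrsch. Verw. Gebiete, 31*, 1975, pp. 287–302.
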